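\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{Generic Well-Posedness and Convergence Rates for the Optimal Cost of Lipschitz Hybrid Inclusions via Perturbation of the Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuity of the optimal cost of a hybrid system is usually derived from inner well-posedness or from transversality. We show that, for almost every placement of the guards, neither has to be assumed. The systems have set-valued Lipschitz flow and reset maps, convex velocity sets, and flow, jump, and terminal sets given by Lipschitz inequalities, with the terminal set inside the flow set. Jumps may be forced on a surface, and solutions may graze it. Suppose that each inequality receives an arbitrarily small random offset and drift, drawn anew after each jump. Then, almost surely, the system is nominally inner well-posed at almost every initial condition. On a fixed horizon with $J$ jumps, errors of size $h$ in the initial condition, the horizon, or the model, including Euler discretization, change the optimal cost by $O(h^{\alpha})$ in the mean (errors being capped at one), where $\alpha=1/(2^{J+1}-1)$. For $J\geq2$, no exponent above $1/J$ is possible. For almost every smooth time-invariant perturbation, the free-horizon optimal cost with uniformly positive stage costs is continuous almost everywhere, whereas the fixed-horizon cost need not be.
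\end{abstract}

\section{Introduction}

Optimal controls for hybrid systems are computed from inexact states and discretized models. This is so, in particular, in model predictive control~\cite{mpc}. The computation is meaningful only if the optimal cost is insensitive to such errors. For hybrid inclusions~\cite{book}, mild regularity of the data ensures that simulated solutions are close to true ones~\cite{sim}. The converse is the difficult direction: a true solution, and especially an optimal one, may have no counterpart in a nearby model.

Alt{\i}n and Sanfelice formalized the converse property as \emph{inner well-posedness}~\cite{reach}. In~\cite{source}, they deduced from it the continuity of the optimal cost, for problems without terminal constraints and under an assumption on the jump times of solutions.\footnote{For a minimization problem, outer well-posedness gives lower semicontinuity of the optimal cost and inner well-posedness gives upper semicontinuity. The two names are attached the other way round in~\cite{source}. No result of~\cite{source} is used in our proofs.} The available sufficient conditions for such properties restrict how solutions meet the boundaries of the flow and jump sets~\cite{broucke,cai,reach}. Related obstructions to computability are studied in~\cite{collins}. Convergence rates are known for individual executions under stability assumptions~\cite{burden}, and for constrained differential inclusions under inward pointing conditions~\cite{baier}.

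For single-valued dynamics, one expects a typical solution not to graze, and generic results of this kind go back to Tavernini~\cite{tav}. For a control system, this reasoning breaks down. The solutions from one point form an infinite-dimensional family, and the optimal one often grazes precisely because a constraint is active. Sard's theorem fails in infinite dimensions~\cite{kupka}. Fort's theorem~\cite{fort} gives continuity of semicontinuous maps on a residual set, but no information on measure or rates.

A different classical argument applies when all constraints are relaxed by a common tolerance. The optimal cost is then monotone in the tolerance, so almost every tolerance is regular. This is Clarke's generic calmness~\cite{clarke}; see~\cite{franzle} for the use of relaxations in hybrid verification. The argument does not cover a guard that forces a jump, because moving the guard enlarges one of the flow and jump sets and shrinks the other. This case is the subject of the present paper.

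\subsection{Problem Formulation and Contributions}

Let $g=(g_1,\dots,g_m):\R^n\to\R^m$ and $K_C\subset K_X\subset\{1,\dots,m\}$. Let there be finitely many \emph{jump rules} $r$, each with a \emph{guard index} $k(r)$, a set of indices $K_r$ not containing $k(r)$, and a reset map $G_r:\R^n\rightrightarrows\R^n$. We study
\begin{equation}\label{eq:H}
\HS\ \left\{\begin{aligned}
\dot x&\in F(x) & x&\in C:=\{g_k\le0\ \ \forall k\in K_C\},\\
x^+&\in G_r(x) & x&\in D_r:=\{g_{k(r)}\ge0,\ \ g_k\le 0\ \ \forall k\in K_r\},
\end{aligned}\right.
\end{equation}
with terminal set $X:=\{g_k\le0\ \forall k\in K_X\}\subset C$. If $k(r)\notin K_C$, the guard merely enables a jump. If $k(r)\in K_C$, flows cannot cross the guard, and $C$ meets $D_r$ only on $\{g_{k(r)}=0\}$. For instance, the impacts of a ball with height $p$ and velocity $v$ correspond to $g=\min\{-p,-v\}$. The following is assumed throughout.

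\begin{assum}\label{as}
The maps $F$ and $G_r$ are globally Lipschitz with nonempty compact values, the values of $F$ are convex, and $g$ is globally Lipschitz.
\end{assum}

The cost of a solution $x$ with jump times $t_1,\dots,t_J$ and terminal time $(T,J)$ is
\begin{equation}\label{eq:cost}
\J(x)=\sum_{j=0}^{J}\int_{t_j}^{t_{j+1}}L_C(x(t,j))\,dt+\sum_{j=0}^{J-1}L_D(x(t_{j+1},j))+\Phi(x(T,J)),
\end{equation}
where $t_0=0$, $t_{J+1}=T$, and $L_C,L_D,\Phi$ are locally Lipschitz. It is minimized over the solutions from a given point that end in $X$.

We add to $g$ a random function of arbitrarily small amplitude, leaving $F$ and $G_r$ unchanged. The function is either \emph{drifting} (affine in time between jumps) or \emph{static} (a smooth function of the state). The results are as follows.
\begin{enumerate}
\item For almost every drifting perturbation, the system is nominally inner well-posed at almost every initial condition (Theorem~\ref{thm:sard} and Corollary~\ref{cor:iwp}).
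\item For almost every static perturbation and initial condition, every compact solution that visits each of its jump points only once is reproduced by all nearby models. If $L_C,L_D$ have a positive lower bound and $\Phi\ge0$, the free-horizon optimal cost is continuous there (Corollary~\ref{cor:free}).
\item For drifting perturbations and a fixed horizon $(T,J)$, errors of size $h$ change the optimal cost by $O(h^\alpha)$ in the mean, where $\alpha=1/(2^{J+1}-1)$ and changes are capped at one. Almost surely, the discontinuities of the optimal cost have Hausdorff dimension at most $n-\alpha$ (Theorem~\ref{thm:rate}).
\item For $J\ge2$, the exponent cannot exceed $1/J$. Items 1 and 3 are false for static perturbations (Propositions~\ref{prop:exp} and~\ref{prop:loop}).
\end{enumerate}

Measuring exceptional data by a random perturbation follows the ideas of prevalence~\cite{hsy} and smoothed analysis~\cite{st}. The new ingredient is a substitute for monotonicity. Once a jump time is confined to a short window, \emph{tilting} the guard about that window relaxes both the constraint before the jump and the condition for the jump. We apply such tilts from the last jump to the first, on successively finer windows.

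\subsection{Organization of the Paper}

Section~\ref{sec:prelim} defines solutions and perturbations, and Section~\ref{sec:approx} treats approximate models. The main results are proved in Section~\ref{sec:main}, and their scope is discussed in Section~\ref{sec:remarks}. Section~\ref{sec:ex} contains the two counterexamples.

\section{Preliminaries}\label{sec:prelim}

The closed unit ball is denoted $\B$. A \emph{trajectory} is a solution of the unconstrained inclusion $\dot y\in F(y)$ on a compact interval in $[0,\infty)$, possibly of zero length. We use three standard facts~\cite[Chapter~10]{af}. First, trajectories extend forward indefinitely, and over bounded times and from bounded sets they have bounded speed. Second, uniform limits of trajectories are trajectories. Third, by Filippov's theorem, the initial point of a trajectory on $[s,s']$ can be moved by any vector $\zeta$ while moving the trajectory by at most $|\zeta|e^{\operatorname{Lip}(F)(s'-s)}$.

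\subsection{Perturbations of the Guards}

Let $\PP$ be the product of the uniform distributions on $\Theta:=(-1,1)^{\mathbb N}$, which carries the product topology. Fix an amplitude $\kappa\in(0,1]$. For $\omega\in\Theta$, put
\[
g^\omega(t,j,x):=g(x)+\theta^\omega(t,j,x),
\]
where $\theta^\omega$ comes from one of two families.

\begin{description}
\item[Drifting family.] Write $\omega=(a_0,b_0,a_1,b_1,\dots)$ with $a_j,b_j\in(-1,1)^m$, and let $\theta^\omega=\kappa(a_j+tb_j)$.
\item[Static family.] Enumerate the pairs $(B_i,u_i)$, $i\ge0$, where $B_i\subset\R^n$ is an open ball with rational center and radius, and $u_i$ is a coordinate vector of $\R^m$. Choose a smooth function $\chi_i$ that is positive on $B_i$, zero elsewhere, and has derivatives of orders $0,\dots,i+1$ bounded in norm by $2^{-i-1}$. Let $\theta^\omega=\kappa\sum_i\omega_i\chi_i(x)u_i$. This function is smooth, and it and its derivative are bounded by $\kappa$.
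\end{description}

In both cases, $\theta^\omega$ is linear in $\omega$ and makes sense for every bounded sequence $\omega$. On $\Theta$, it depends continuously on $\omega$, uniformly on bounded sets of $(t,j,x)$, and $g^\omega$ is Lipschitz in $(t,x)$ uniformly in $j$, $\omega$, and $\kappa$. A \emph{direction} is a rational sequence with finitely many nonzero terms.

We denote by $\HS_\omega$ the system~\eqref{eq:H}, including its terminal set, with $g^\omega$ in place of $g$. In the drifting case it becomes time invariant when $(t,j)$ is appended to the state. These clocks always start at $(0,0)$, and initial conditions refer to $x$ alone.

\subsection{Solutions and Their Distance}

A \emph{compact hybrid arc} $x$ has domain $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$, with $0=t_0\le\dots\le t_{J+1}$. Its $j$-th \emph{phase} is $x(\cdot,j)$. It is a \emph{solution} of $\HS_\omega$ with rules $r_0,\dots,r_{J-1}$ if its phases are trajectories, $x(t_{j+1},j+1)\in G_{r_j}(x(t_{j+1},j))$ for $j<J$, and the inequalities below hold along $x$. Here $k_j:=k(r_j)$ for $j<J$, and $k_J:=0$, which is not an index.
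\begin{description}
\item[Guard inequalities of phase $j<J$.] $g^\omega_{k_j}\ge0$ at the end of the phase. If $k_j\in K_C$ and the phase has positive length, also $g^\omega_{k_j}\le0$ throughout the phase.
\item[Ordinary inequalities of phase $j\le J$.] $g^\omega_k\le0$ throughout the phase for $k\in K_C\setminus\{k_j\}$, if the phase has positive length. If $j<J$, also $g_k^\omega\le0$ at its end for $k\in K_{r_j}$.
\end{description}
When $x$ is required to end in the terminal set, the inequalities $g^\omega_k\le0$, $k\in K_X$, at its last point are counted as ordinary. Two observations will be used repeatedly. The ordinary inequalities of phase $j$ never involve the index $k_j$. And since $K_C\subset K_X$, the last phase of a solution that ends in the terminal set satisfies the flow constraints even if it has zero length.

A hybrid arc with noncompact domain is a solution if its compact truncations are. This is the notion of~\cite{book}, except that every one-point arc counts as a solution. The exception affects neither optimal costs nor well-posedness.

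Extend a continuous function $y:[t,t']\to\R^n$ to a function $\bar y$ on $\R$ that is constant on each side of $[t,t']$. For a second such function $z:[s,s']\to\R^n$, put
\[
d(y,z):=\max\Big\{|t-s|,\ |t'-s'|,\ \sup_{\R}|\bar y-\bar z|\Big\}.
\]
For compact hybrid arcs, $d$ is the maximum over corresponding phases, and it is infinite if the numbers of jumps differ. The resulting metric space is separable, convergence in $d$ implies graphical convergence, and $\J$ is Lipschitz on its bounded subsets.

\section{Approximate Models and Well-Posedness}\label{sec:approx}

Fix a constant $L$ large enough for the two examples that follow the next definition.

\begin{defn}[Approximation]
Let $h\in(0,1]$. An \emph{$h$-approximation} of $\HS_\omega$ consists of a continuous function $\tilde g(t,j,x)$, maps $\tilde G_r$, and a set of absolutely continuous arcs called \emph{flows}. The set of flows contains all one-point arcs and is closed under restriction to initial subintervals. We require the following.
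\begin{enumerate}[label=(A\arabic*)]
\item $|\tilde g-g^\omega|\le h$, $\tilde G_r(x)\subset G_r(x)+h\B$, and $G_r(x)\subset\tilde G_r(x)+h\B$ everywhere.
\item For each trajectory $y$ on $[s,s']$ there is a flow $\tilde y$ on $[s,s']$, and for each flow $\tilde y$ there is a trajectory $y$, with $\tilde y(s)=y(s)$ and $|\tilde y-y|\le hL(1+|y(s)|)e^{L(s'-s)}$.
\end{enumerate}
Its solutions and terminal set are defined as for $\HS_\omega$, using $\tilde g$, $\tilde G_r$, and flows.
\end{defn}

By Filippov's theorem, (A2) holds for the solutions of $\dot x\in\tilde F(x)$ if $\tilde F$ has compact values, has the same Lipschitz constant as $F$, and is within Hausdorff distance $h$ of $F$. By the first-order estimate of~\cite{df}, it also holds for the Euler polygons of $F$ with step $h$. The definition thus includes the Euler scheme in which constraints and events are evaluated along the polygon. It also includes $\HS_\omega$ itself.

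Solutions cannot escape in finite time, so \cite[Definition~6]{reach} takes the following form. The system is \emph{nominally inner well-posed at $\xi$} if, for every solution $x$ from $\xi$ with closed domain and every sequence $\xi_i\to\xi$ in the union of the flow and jump sets, some solutions $x_i$ from $\xi_i$ form a locally eventually bounded sequence converging graphically to $x$.

\begin{lem}[Tracking]\label{lem:track}
For each $R>0$ there is $c\ge1$ such that the following holds for all $\omega\in\Theta$, $\eps\in(0,1]$, and $\eps$-approximations of $\HS_\omega$. Let $y$ be a trajectory on $[t,t']$ with $|y(t)|,t'\le R$. Let $0\le s\le s'$ and $\zeta$ satisfy $|s-t|,|s'-t'|,|\zeta-y(t)|\le\eps$. Then there is a flow $\tilde y$ on $[s,s']$ from $\zeta$ with
\[
d(y,\tilde y)\le c\eps,\qquad d(y,\tilde y|_{[s,s'']})\le c(\eps+|t'-s''|)\quad\forall s''\in[s,s'].
\]
Conversely, if $y$ is a flow, there is a trajectory $\tilde y$ on $[s,s']$ from $\zeta$ with $d(y,\tilde y)\le c\eps$.
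\end{lem}

\begin{proof}
Shift $y$ in time so that it starts at $s$, and cut or extend it to $[s,s']$. Speeds are bounded, so this moves it by $O(\eps)$. Move its initial point to $\zeta$ by Filippov's theorem, and apply (A2). The second estimate again follows from the bound on speeds. For the converse, apply (A2) first.
\end{proof}

\begin{lem}[Compactness]\label{lem:compact}
Let $x_i$ be compact solutions of $h_i$-approximations of $\HS_\omega$, with $h_i\to0$, $x_i(0,0)\to\xi$, and bounded terminal hybrid times. Then a subsequence converges in $d$ to a solution of $\HS_\omega$ from $\xi$. The limit ends in the terminal set if all $x_i$ end in theirs.
\end{lem}

\begin{proof}
Pass to a subsequence with the same rules and with convergent jump and terminal times. By (A1) and (A2), the arcs are uniformly bounded and each phase is within $O(h_i)$ of a trajectory. By the Arzel\`a--Ascoli theorem, along a further subsequence the phases converge to trajectories. The reset conditions pass to the limit. So do the inequalities, because a phase of positive length in the limit has positive length for large $i$.
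\end{proof}

The next lemma replaces transversality. It needs only a change of sign across a window of length $\tau$.

\begin{lem}[Crossing]\label{lem:cross}
For each $R>0$ there is $c\ge1$ with the following property. Let $y$ be a trajectory on $[t,t']$ with $|y(t)|,t'\le R$. Let $\omega\in\Theta$ and $\tau,\mu>0$, and suppose that, for some $j$ and $k$,
\begin{equation}\label{eq:cross}
g_k^\omega(t',j,y(t'))\ge\mu,\qquad\text{and, if }k\in K_C,\quad g_k^\omega(\cdot,j,y(\cdot))\le-\mu\ \text{ on }[t,t'-\tau].
\end{equation}
(The interval may be empty.) Let $0<\eps\le\min\{1,\tau,\mu/c\}$, and let $0\le s\le s'$ and $\zeta$ satisfy $s\in[t-\eps,t]$, $s'\in[t'-\eps,t']$, and $|\zeta-y(t)|\le\eps$.

Then every $\eps$-approximation of $\HS_\omega$ has a flow $\tilde y$ that starts from $\zeta$ at time $s$, ends no later than $s'$, satisfies the guard inequalities for $\tilde g_k(\cdot,j,\cdot)$, and has $d(y,\tilde y)\le c\tau$. It has zero length if $y$ does.
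\end{lem}

\begin{proof}
If $t=t'$, take the one-point arc. Otherwise, take the flow on $[s,s']$ from Lemma~\ref{lem:track}. In both cases, if $c$ is large, $\tilde g_k$ is positive at the end of the arc. This suffices when $t=t'$ or $k\notin K_C$.

In the remaining case, stop the flow at the first time $s''$ at which $\tilde g_k\ge0$. The guard inequalities then hold. If $t\le t'-\tau$, then \eqref{eq:cross} gives $\tilde g_k<0$ along the flow on $[s,t'-\tau]$ for large $c$, so $s''>t'-\tau$. If $t>t'-\tau$, then $s''\ge s>t'-\tau-\eps$. Hence $t'-s''\le2\tau$, and the second estimate of Lemma~\ref{lem:track} applies.
\end{proof}

\section{Key Properties for Almost Every Guard: Well-Posedness and Rates}\label{sec:main}

\subsection{Inner Well-Posedness and Continuity of the Optimal Cost}

Fix $T\ge0$. Say that every compact solution has \emph{type} 0, that it has type 1 if it ends in the terminal set, and that it has type 2 if it ends there at ordinary time $T$.

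\begin{defn}
A compact solution $x$ of $\HS_\omega$ is \emph{robust} if for each $\eps>0$ there is $h>0$ such that every $h$-approximation of $\HS_\omega$ has, from every point of $x(0,0)+h\B$, a solution $\tilde x$ with $d(x,\tilde x)<\eps$ that has all the types of $x$. It is \emph{nonreturning} if each jump point $p_j:=x(t_{j+1},j)$, $j<J$, is visited at no other hybrid time.
\end{defn}

\begin{thm}[Generic Robustness of Solutions]\label{thm:sard}
For each of the two families, there is a Borel set $\mathcal N\subset\R^n\times\Theta$ with $\PP\{\omega:(\xi,\omega)\in\mathcal N\}=0$ for every $\xi$, such that the following holds for $(\xi,\omega)\notin\mathcal N$.
\begin{enumerate}[label=(\alph*)]
\item For the drifting family, every compact solution of $\HS_\omega$ from $\xi$ is robust.
\item For the static family, every nonreturning compact solution of $\HS_\omega$ from $\xi$ is robust.
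\end{enumerate}
\end{thm}

A single null set must serve uncountably many solutions. The following operation produces it. For $E\subset\R^n\times\Theta$, let $E^+$ be the set of $(\xi,\omega)$ for which there are a direction $v$ and an integer $i\ge1$ with $(\xi,\omega+\lambda v)\in E$ for almost every $\lambda\in(0,1/i)$. Taking $v=0$ shows that $E\subset E^+$.

\begin{lem}\label{lem:plus}
If $E$ is Borel, then so is $E^+$, and $\PP\{\omega:(\xi,\omega)\in E^+\setminus E\}=0$ for every $\xi$.
\end{lem}

\begin{proof}
For fixed $v$ and $i$, the condition defines a set $E_{v,i}$, which is Borel by Fubini's theorem. Fix $\xi$ and a line parallel to $v\ne0$, and let $A\subset\R$ parametrize its intersection with $E_{v,i}\setminus E$. For each $\lambda\in A$, the set $A\cap(\lambda,\lambda+1/i)$ is null. Thus no point of $A$ is a density point, and $A$ is null. Since $v$ involves finitely many coordinates, Fubini's theorem shows that the $\xi$-section of $E_{v,i}\setminus E$ is $\PP$-null. There are countably many pairs $(v,i)$.
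\end{proof}

\begin{lem}[Shifts and Tilts]\label{lem:tilt}
Let $x$ be a compact solution with guard indices $k_j$, nonreturning in the static case. All functions below are evaluated along $x$.
\begin{enumerate}[label=(\alph*)]
\item There is a direction $v$ such that $\theta^v_k<0$ on phase $i$ for all $i\le J$ and $k\ne k_i$. For each $i<J$, $\theta^v_{k_i}$ is nonpositive on phase $i$ and zero at its end.
\item Given $j<J$ and $\tau>0$, there is a direction $v$ such that $\theta^v_{k_j}$ is positive at the end of phase $j$ and negative on the part $[t_j,t_{j+1}-\tau]$ of that phase. For each $i<j$, $\theta^v_{k_i}$ is nonpositive on phase $i$ and zero at its end.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the drifting family. For (a), set the entries $k\ne k_i$ of $a_i$ to $-1$ for $i\le J$. For (b), choose a rational $t^*\in(t_{j+1}-\tau,t_{j+1})$ and let $\theta^v_{k_j}=\kappa(t-t^*)$ in phase $j$. All other entries are zero.

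Now consider the static family. For (a), fix $k$. The ranges of the phases $i$ with $k_i\ne k$ form a compact set that contains no $p_i$ with $k_i=k$. Cover it by finitely many rational balls that avoid these points, and give them coefficient $-1$ in component $k$.

For (b), use only component $k_j$, and let $S:=x([t_j,t_{j+1}-\tau],j)$. Give coefficient $1$ to a rational ball that contains $p_j$ and misses both $S$ and the earlier phases. Give coefficient $-1$ to finitely many rational balls that cover $S$ and avoid $p_0,\dots,p_j$. Such balls exist because $x$ is nonreturning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sard}]
Let $U$ range over a countable base of the space of compact hybrid arcs, and let $\ell\in\{0,1,2\}$. Define the open set
\[
O_{U,\ell}:=\bigcup_{h>0}\operatorname{int}\big\{(\xi,\omega):\text{ each $h$-approximation of $\HS_\omega$ has a type $\ell$ solution in $U$ from $\xi$}\big\}.
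\]
Let $O^{(i)}_{U,\ell}$ be the result of applying $E\mapsto E^+$ to it $i$ times, and put
\[
\mathcal N:=\bigcup_{U,\ell,i}\big(O^{(i+1)}_{U,\ell}\setminus O^{(i)}_{U,\ell}\big).
\]
By Lemma~\ref{lem:plus}, $\mathcal N$ is Borel and has null sections.

Let $x\in U$ be a type $\ell$ solution of $\HS_{\omega^*}$ from $\xi$ with $J$ jumps, nonreturning in the static case. We claim that
\begin{equation}\label{eq:claim}
(\xi,\omega^*)\in O^{(J+1)}_{U,\ell}.
\end{equation}
If $(\xi,\omega^*)\notin\mathcal N$, this gives $(\xi,\omega^*)\in O_{U,\ell}$. Taking $U$ small and $\ell$ maximal then proves the theorem.

Fix the rules of $x$, and $\eps>0$ such that $U$ contains all arcs within $\eps$ of $x$. The terminal inequalities are counted as ordinary if $\ell\ge1$. For $0\le j\le J$, call $\omega$ \emph{$j$-good} if the following hold.
\begin{enumerate}[label=(\roman*)]
\item All ordinary inequalities hold strictly along $x$ for $g^\omega$.
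\item The guard inequalities of the phases $i<j$ hold along $x$ for $g^\omega$.
\item There are $\delta>0$ and an open neighborhood $\mathcal V$ of $\omega$ with this property. Take any $\delta$-approximation of any $\HS_{\omega'}$, $\omega'\in\mathcal V$, any nonnegative $s\in[t_j-\delta,t_j]$, and any $\zeta\in x(t_j,j)+\delta\B$. Then the approximation can be run from $\zeta$ at time $(s,j)$ through phases $j,\dots,J$, each within $\eps$ of the same phase of $x$, ending as type $\ell$ requires.
\end{enumerate}

\emph{Step 1: the last phase.} Take $v$ from Lemma~\ref{lem:tilt}(a). We show that $\omega^*+\lambda v$ is $J$-good for all small $\lambda>0$. Properties (i) and (ii) follow from the signs of $\theta^v$. For (iii), if $\ell=0$ and the last phase has zero length, stop at once. Otherwise the flow constraints hold strictly on the whole last phase, and so do the terminal constraints at its end if $\ell\ge1$. For small $\delta$ and $\mathcal V$, Lemma~\ref{lem:track} gives the required flow on $[s,t_{J+1}]$.

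\emph{Step 2: one jump backward.} Let $j<J$, and let $\omega$ be $(j+1)$-good, with $\delta$ and $\mathcal V$ as in (iii). We find a direction $v$ such that $\omega+\lambda v$ is $j$-good for all small $\lambda>0$.

By (i) and the Lipschitz continuity of $G_{r_j}$, we can shrink $\mathcal V$ and choose $0<\gamma<\min\{\delta,\eps,1\}$ so that the following holds in every $\gamma$-approximation of every $\HS_{\omega'}$, $\omega'\in\mathcal V$. A flow within $\gamma$ of phase $j$ of $x$ satisfies the ordinary inequalities imposed on that phase. Moreover, $\tilde G_{r_j}$ at its endpoint meets $x(t_{j+1},j+1)+\delta\B$.

Let $c$ be given by Lemma~\ref{lem:cross}, set $\tau:=\gamma/c$, and take $v$ from Lemma~\ref{lem:tilt}(b). For all small $\lambda>0$, the parameter $\omega+\lambda v$ lies in $\mathcal V$ and satisfies (i) and (ii) at level $j$. The guard inequalities of phase $j$ hold for $\omega$. Hence, for each such $\lambda$, there is $\mu>0$ such that \eqref{eq:cross} holds for this phase with $k=k_j$, for all parameters in a neighborhood $\mathcal V'\subset\mathcal V$ of $\omega+\lambda v$.

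Put $\delta':=\min\{\tau,\mu/c\}$. From any starting point as in (iii) with $\delta'$ and $\mathcal V'$, Lemma~\ref{lem:cross} with $s'=t_{j+1}$ gives a flow within $\gamma$ of phase $j$. This flow satisfies the guard inequalities and ends at a time in $[t_{j+1}-\gamma,t_{j+1}]$. It has positive length only if phase $j$ does, so it also satisfies its own ordinary inequalities. It can therefore jump by rule $r_j$ into $x(t_{j+1},j+1)+\delta\B$. From there it continues by (iii) at level $j+1$. This proves (iii) at level $j$.

\emph{Step 3: conclusion.} If $\omega$ is $0$-good, then $(\xi,\omega)\in O_{U,\ell}$. By Step 2 and induction on $j$, every $j$-good $\omega$ satisfies $(\xi,\omega)\in O^{(j)}_{U,\ell}$. Step 1 now gives~\eqref{eq:claim}.
\end{proof}

From here on, $\nu$ is any $\sigma$-finite Borel measure on $\R^n$. It may be Lebesgue measure, or a measure concentrated on the admissible values of logic variables. By Fubini's theorem, for almost every $\omega$ we have $(\xi,\omega)\notin\mathcal N$ for $\nu$-almost every $\xi$.

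\begin{cor}[Inner Well-Posedness]\label{cor:iwp}
For almost every drifting perturbation, $\HS_\omega$ is nominally inner well-posed at $\nu$-almost every point. The same holds for static perturbations if some function of the state increases strictly along all trajectories and resets.
\end{cor}

\begin{proof}
In the static case, the extra hypothesis makes every solution nonreturning. Let $(\xi,\omega)\notin\mathcal N$ and $\xi_i\to\xi$, and let $x$ be a solution from $\xi$ with closed domain. If $x$ is compact, robustness gives solutions $x_i$ from $\xi_i$ with $d(x_i,x)\to0$. Otherwise $x$ is complete, and we exhaust it by compact truncations $x^l$. Each is robust, so if $l(i)\to\infty$ slowly enough, there are solutions $x_i$ from $\xi_i$ with $d(x_i,x^{l(i)})\to0$. In both cases, the sequence is locally eventually bounded and converges graphically to $x$.
\end{proof}

For free-horizon problems, the restriction to nonreturning solutions costs nothing. Let $V^{\rm free}_\omega(\xi)$ be the infimum of $\J$ over all compact solutions of $\HS_\omega$ from $\xi$ that end in the terminal set, with $\inf\varnothing=\infty$.

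\begin{cor}[Continuity of the Free-Horizon Cost]\label{cor:free}
Consider the static family. Suppose that $L_C$ and $L_D$ have a positive lower bound and that $\Phi\ge0$. If $(\xi,\omega)\notin\mathcal N$, $\xi_i\to\xi$, and $h_i\to0$, then the free-horizon costs at $\xi_i$ of any $h_i$-approximations of $\HS_\omega$ converge to $V^{\rm free}_\omega(\xi)$. In particular, for almost every $\omega$, the function $V^{\rm free}_\omega:\R^n\to[0,\infty]$ is continuous $\nu$-almost everywhere.
\end{cor}

\begin{proof}
A bound on the cost bounds the terminal hybrid time. Lemma~\ref{lem:compact} therefore shows that the lower limit of the approximate costs is at least $V^{\rm free}_\omega(\xi)$. It also shows that an optimal solution $x$ exists when this value is finite. If $x$ visited a point twice, deleting the part between the visits would give a cheaper solution, since $\HS_\omega$ is time invariant. So $x$ is nonreturning, hence robust, and the upper limit is at most $\J(x)$.
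\end{proof}

\subsection{Convergence Rate of the Optimal Cost and Convergence of Optimal Solutions}

Consider the drifting family, and fix $(T,J)$. Let $V_\omega(\xi,T)$ be the infimum of $\J$ over the solutions of $\HS_\omega$ from $\xi$ that end in the terminal set at time $(T,J)$. Let $\tilde V$ denote the same quantity for an approximation. The worst error at resolution $h$ is
\[
e_h(\xi,\omega):=\sup\ \min\big\{1,\ |\tilde V(\xi',T')-V_\omega(\xi,T)|\big\}.
\]
The supremum is over all $h$-approximations of $\HS_\omega$, all $\xi'\in\xi+h\B$, and all $T'\ge0$ with $|T'-T|\le h$. We use the convention $|\infty-\infty|=0$. In particular, $e_h<1$ implies that every approximate problem decides feasibility correctly.

\begin{thm}[Rate of Convergence]\label{thm:rate}
Let $\alpha:=1/(2^{J+1}-1)$. For each compact $K\subset\R^n$ there is a constant $M$, independent of $\kappa$, such that for every $h\in(0,1]$ the error $e_h$ has a Borel majorant $E_h$ on $K\times\Theta$ with
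\begin{equation}\label{eq:rate}
\int_\Theta E_h(\xi,\omega)\,d\PP(\omega)\le\frac{M}{\kappa}\,h^{\alpha}\qquad\forall\xi\in K.
\end{equation}
Moreover, for almost every $\omega$:
\begin{enumerate}[label=(\alph*)]
\item $e_h(\xi,\omega)=O(h^\alpha\log^2(1/h))$ as $h\to0$, for $\nu$-almost every $\xi$;
\item the discontinuities of $V_\omega(\cdot,T)$ form a set of Hausdorff dimension at most $n-\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
We enclose all approximate costs between the values of a tightened and a relaxed problem, and then compare the means of these two values.

\emph{Step 1: the auxiliary problems.} Given rules $r=(r_0,\dots,r_{J-1})$, a \emph{free arc} is a compact hybrid arc $y$ with terminal time $(T,J)$ whose phases are trajectories and whose jumps obey the maps $G_{r_j}$. No inequalities are imposed on it. Free arcs from $K+\B$ are uniformly bounded. So are the solutions of approximations from $K+\B$ with $J$ jumps and duration at most $T+1$. Choose $Z$ with $|\J|\le Z-1$ on all these arcs, and assign the value $Z$ instead of $\infty$ to infeasible problems. This does not change $e_h$.

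Let $\Lambda\ge1$ be a large constant. The constants $c,c_1,c_2,c_3$ below do not depend on $\Lambda$, $h$, or $\kappa$. Put $\eta:=\Lambda h^\alpha$. If $\eta>1$, take $E_h=1$. Otherwise define, backward from $\mu_J:=\eta$,
\begin{equation}\label{eq:scales}
\tau_j:=\mu_{j+1}/\Lambda\quad(-1\le j<J),\qquad\mu_j:=\eta\,\tau_j^2\quad(0\le j<J).
\end{equation}
Then $\tau_{j-1}=(\eta/\Lambda)\tau_j^2$, so $\tau_j=(\eta/\Lambda)^{2^{J-j}-1}$. In particular,
\[
h=\tau_{-1}\le\mu_0\le\tau_0\le\mu_1\le\dots\le\tau_{J-1}\le\mu_J=\eta.
\]
Write $\mu:=(\mu_0,\dots,\mu_{J-1})$.

For a free arc with jump times $t_1,\dots,t_J$, let $i_j:=\lfloor t_{j+1}/\tau_j\rfloor$ for $j<J$. Given $u\in\R$ and $w\in\R^J$, say that the arc has \emph{margins} $(u,w)$ if:
\begin{enumerate}[label=(M\arabic*)]
\item all ordinary inequalities, including the terminal ones, hold in the form $g^\omega_k<-u$;
\item for each $j<J$, $g^\omega_{k_j}>w_j$ at the end of phase $j$ and, if $k_j\in K_C$, $g^\omega_{k_j}<-w_j$ at all times $t\le(i_j-1)\tau_j$ of phase $j$.
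\end{enumerate}
Let $W_r(u,w;\xi,\omega)$ be the infimum of $\J$ over these arcs from $\xi$, or $Z$ if there are none. It is nondecreasing in $u$ and in each $w_j$. It depends on $\omega$ only through $(a_j,b_j)_{j\le J}$, and we define it for all real values of these parameters.

The inequalities are strict and are imposed on compact sets. By Filippov's theorem and the Lipschitz continuity of the resets, the initial point of a free arc can be moved without changing its jump times. Hence $W_r$ is upper semicontinuous in $(\xi,\omega)$, and so Borel. The same is true if some $i_j$ is prescribed.

We claim that, for large $\Lambda$, every value in the definition of $e_h$ satisfies
\begin{equation}\label{eq:sandwich}
\min_rW_r(-\eta,-\mu;\xi,\omega)-\eta\ \le\ \tilde V(\xi',T')\ \le\ \min_rW_r(\eta,\mu;\xi,\omega)+\eta.
\end{equation}

\emph{Step 2: the upper bound.} Let $y$ be a free arc from $\xi$ with margins $(\eta,\mu)$. Let $c$ serve for Lemmas~\ref{lem:track} and~\ref{lem:cross}, and put $c_1:=1+2c(1+\max_r\operatorname{Lip}G_r)$. We construct a solution of the approximation from $\xi'$ whose phase $j$ starts at a time $s_j$ and a point $\zeta_j$ with
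\begin{equation}\label{eq:ind}
s_j\le\min\{t_j,T'\},\qquad t_j-s_j\le c_1\tau_{j-1},\qquad|\zeta_j-y(t_j,j)|\le c_1\tau_{j-1}.
\end{equation}
This holds for $j=0$, since $\tau_{-1}=h$.

Assume \eqref{eq:ind} for some $j<J$. Since $t_{j+1}-2\tau_j<(i_j-1)\tau_j$, condition (M2) gives \eqref{eq:cross} with window $2\tau_j$ and margin $\mu_j$. Apply Lemma~\ref{lem:cross} with $s'=\min\{t_{j+1},T'\}$ and $\eps=c_1\tau_{j-1}=c_1\mu_j/\Lambda$. This is allowed if $\Lambda\ge cc_1$. The resulting flow satisfies the guard inequalities and is within $2c\tau_j\le2c\eta/\Lambda$ of phase $j$ of $y$. It has positive length only if that phase does, so by (M1) it satisfies the ordinary inequalities when $\Lambda$ is large. By (A1), it can jump to a point within $2c\tau_j\operatorname{Lip}G_{r_j}+h\le c_1\tau_j$ of $y(t_{j+1},j+1)$. This gives \eqref{eq:ind} for $j+1$.

For the last phase, apply Lemma~\ref{lem:track} on $[s_J,T']$ with $\eps=c_1\eta/\Lambda$. By (M1) and $K_C\subset K_X$, the flow satisfies the flow and terminal constraints when $\Lambda$ is large. The whole solution is within $O(\eta/\Lambda)$ of $y$, so its cost is at most $\J(y)+\eta$ for large $\Lambda$.

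\emph{Step 3: the lower bound.} Let $\tilde x$ be feasible for $\tilde V(\xi',T')$, with rules $r$ and jump times $s_j$. Set $t_j:=\min\{s_j,T\}$ for $j\le J$, and $t_{J+1}:=T$. Alternate the converse part of Lemma~\ref{lem:track} with (A1). This gives a free arc $y$ from $\xi$, with these rules and times, such that $d(y,\tilde x)\le c_2h$.

If a phase $j<J$ of $y$ has positive length, so does that of $\tilde x$. The last phase of $\tilde x$ satisfies the flow constraints in any case. Hence $y$ violates each ordinary or guard inequality by at most $c_3h$, which is less than $\mu_0=\Lambda h$ for large $\Lambda$. The second condition in (M2) is void for a phase of zero length. So $y$ has margins $(-\eta,-\mu)$, and $\J(y)\le\J(\tilde x)+\eta$ for large $\Lambda$.

This proves \eqref{eq:sandwich}, and $\Lambda$ is now fixed. Since \eqref{eq:sandwich} also applies to $V_\omega(\xi,T)$,
\[
e_h\le E_h:=2\eta+\sum_r\big[W_r(\eta,\mu)-W_r(-\eta,-\mu)\big].
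\]

\emph{Step 4: the mean of the gap.} Fix $r$ and $\xi$, and omit them from the notation. The symmetric difference of the parameter cube and its translate by $v$ has normalized volume at most $\|v\|_1$. So if $A$ and $B$ are Borel functions bounded in modulus by $Z$, then
\begin{equation}\label{eq:shift}
A(\omega+v)\le B(\omega)\ \ \forall\omega\quad\Longrightarrow\quad\int(A-B)\,d\PP\le Z\|v\|_1.
\end{equation}
We pass from $(-\eta,-\mu)$ to $(\eta,\mu)$ by changing one of the $J+1$ margins at a time.

To change $u$, let $v$ subtract $2\eta$ from every $g_k^\omega$ with $k\ne k_j$ in each phase $j$. This leaves (M2) unchanged, so $W(\eta,w;\omega+v)\le W(-\eta,w;\omega)$. By \eqref{eq:shift}, the mean increases by at most $2Zm(J+1)\eta/\kappa$.

To change $w_j$, let $A_i$ and $B_i$ be the values with $w_j=\mu_j$ and $w_j=-\mu_j$, respectively, among the arcs with $i_j=i$. Here $0\le i\le T/\tau_j$, and the other margins are fixed. Let $v^i$ add to $g^\omega_{k_j}$, in phase $j$ only, the tilt
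\[
t\mapsto\frac{4\mu_j}{\tau_j}\Big(t-\big(i-\tfrac12\big)\tau_j\Big).
\]
The tilt is at most $-2\mu_j$ for $t\le(i-1)\tau_j$ and at least $2\mu_j$ for $t\ge i\tau_j$. It therefore improves both conditions of (M2) for phase $j$ by at least $2\mu_j$, and it affects no other condition. Consequently,
\[
A_i(\omega+v^i)\le B_i(\omega),\qquad\|v^i\|_1\le\frac{4(T+2)\mu_j}{\kappa\tau_j}.
\]
Since $A_i\ge B_i$, we have $\min_iA_i-\min_iB_i\le\sum_i(A_i-B_i)$. There are at most $(T+1)/\tau_j$ terms. By \eqref{eq:shift} and \eqref{eq:scales}, the mean increases by at most
\[
\frac{4Z(T+2)^2\mu_j}{\kappa\tau_j^2}=\frac{4Z(T+2)^2\eta}{\kappa}.
\]
Summing over the margins and the finitely many $r$ proves \eqref{eq:rate}.

\emph{Step 5: almost sure statements.} It suffices to treat each ball $K$ of integer radius about the origin. By \eqref{eq:rate}, the mean of
\[
S(\xi,\omega):=\sum_{l\ge1}l^{-2}2^{\alpha l}E_{2^{-l}}(\xi,\omega)
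\]
is bounded uniformly on $K$. Hence, for almost every $\omega$, $S(\cdot,\omega)$ is finite $\nu$-almost everywhere and Lebesgue integrable on $K$. As $e_h$ is nondecreasing in $h$, (a) follows.

For $\gamma\in(0,1)$, let $\Sigma_\gamma$ be the set of $\xi_0$ with $\xi_0+\B\subset K$ at which the oscillation of $V_\omega(\cdot,T)$ exceeds $\gamma$. At every point at distance less than $h$ from $\Sigma_\gamma$, we have $e_h\ge\gamma/2$. By Markov's inequality, the $2^{-l}$-neighborhood of $\Sigma_\gamma$ has volume $O(l^22^{-\alpha l})$. Thus $\Sigma_\gamma$ has upper box dimension at most $n-\alpha$. A countable union over $\gamma$ and $K$ gives (b).
\end{proof}

\begin{cor}[Optimal Solutions]
For almost every drifting perturbation and $\nu$-almost every $\xi$ with $V_\omega(\xi,T)<\infty$, the following holds. Let $\xi_i\to\xi$, $T_i\to T$, and $h_i\to0$. Then the problems with data $(\xi_i,T_i)$ for any $h_i$-approximations are feasible for large $i$. Every sequence of their feasible solutions whose optimality gaps tend to zero has a subsequence converging in $d$ to an optimal solution for $V_\omega(\xi,T)$.
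\end{cor}

\begin{proof}
By Theorem~\ref{thm:rate}(a), the optimal costs converge to $V_\omega(\xi,T)$. Apply Lemma~\ref{lem:compact} and the continuity of $\J$.
\end{proof}

\section{Remarks on the Scope of the Results}\label{sec:remarks}

The results concern the perturbed system $\HS_\omega$. As with Sard's theorem, a given nominal system may be exceptional. In Theorem~\ref{thm:rate}, the horizon $(T,J)$ is arbitrary but is fixed before $\omega$ is drawn. Solutions are allowed to jump at time $T$.

The proof of Theorem~\ref{thm:rate} uses only that $\J$ is Lipschitz for $d$ on bounded sets. It therefore also covers locally Lipschitz costs of the Mayer form $\J(x(0,0),(T,J),x(T,J))$ used in~\cite{source}.

``Almost every initial condition'' cannot be replaced by ``every initial condition.'' Take $\dot x=1$ on $C=\R$, a single rule with guard $1-|x|$, and small $\kappa$. For every $\omega$, a solution from the right endpoint of the initial jump set can jump, while no solution from a point to its right ever can.

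\section{Examples}\label{sec:ex}

Both examples have $K_C=K_X=\{1,2\}$ and a flag variable $f$, with $g_2=\frac12-f$. Rule $A$ has guard index $2$ and $K_A=\varnothing$. Rule $B$ has guard index $1$ and $K_B=\{2\}$. If $|f|<\frac14$ initially and $\kappa$ is small, a nontrivial solution must begin with a jump by rule $A$. This jump sets $f=1$, and rule $A$ is not used again on the horizons considered.

\subsection{A Cascade of Grazing Jumps}

The exponent in Theorem~\ref{thm:rate} must tend to zero as the number of jumps grows.

\begin{prop}\label{prop:exp}
Let $J\ge2$, $T=J$, and let $\kappa$ be small enough. There are a system satisfying Assumption~\ref{as}, a linear terminal cost, and a nonempty open set of initial conditions $\xi$ with the following property. For each such $\xi$, with probability at least $\frac12$ in the drifting family, $V_\omega(\cdot,T)$ is finite near $\xi$ and
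\[
\limsup_{\xi'\to\xi}\frac{|V_\omega(\xi',T)-V_\omega(\xi,T)|}{|\xi'-\xi|^\beta}=\infty\qquad\forall\beta>1/J.
\]
Consequently, \eqref{eq:rate} fails in general for every exponent above $1/J$.
\end{prop}

\begin{proof}
Let $q:=J-1$ and $Q:=[-(q+3)\kappa,(q+3)\kappa]^q$, and let $e_1$ be the first coordinate vector of $\R^q$. The state is $(f,s,y,z)\in\R\times\R\times\R^q\times\R$. During flows, $\dot s=1$ and the other variables are constant. Put $g_1:=y_1-\min\{(s-1)^2,4\}$ and
\begin{align*}
G_A(x)&:=\{(1,\,0,\,Y+y_1e_1,\,z'):(Y,z')\in\mathcal Y\},\\
G_B(x)&:=\big(f,\ s-1,\ (y_2,\dots,y_q,-1)+(1-s)e_1,\ z+1-s\big),
\end{align*}
where the compact set $\mathcal Y\subset3Q\times\R$ is chosen below. The cost is the final value of $z$. The initial conditions are those with $|f|<\frac14$ and $|y_1|<\kappa$.

\emph{The optimal cost.} Write the perturbation of $g_1$ in phase $j$ as $a'_j+b'_jt$, and put $c_j:=a_j'+jb_j'+b_j'^2/4$. In phase $j\in\{1,\dots,q\}$ we have $s=t-j+1$, so
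\[
g_1^\omega=y_1+c_j-(t-j-b'_j/2)^2\qquad\text{for }|t-j|\le2,
\]
and $g_1^\omega<0$ at the other times in $[0,T]$. The phase can end with a jump only if $y_1+c_j\ge0$. The jump then occurs at $t=j+b'_j/2-\sigma_j$, where $\sigma_j:=\sqrt{y_1+c_j}$. For small $\kappa$, induction gives $\sigma_j\le\frac12$. Each phase therefore starts before this time, and the last phase stays in the terminal set.

At the jump, $1-s=\sigma_j-b'_j/2$. So the feasible solutions correspond to the pairs $(Y,z')\in\mathcal Y$ and the vectors $\sigma\ge0$ with
\[
Y+p=\Psi(\sigma):=(\sigma_1^2,\ \sigma_2^2-\sigma_1,\ \dots,\ \sigma_q^2-\sigma_{q-1}).
\]
Here $p\in Q$ is given by $p_1:=y_1(0,0)+c_1$ and $p_{j+1}:=c_{j+1}-b'_j/2$. The cost is $z'+\sum_j\sigma_j$, apart from the constant $-\sum_jb'_j/2$, which we drop. For a fixed initial condition, $p$ has a density bounded by $(2\kappa)^{-q}$, as one sees by conditioning on the $b'_j$.

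\emph{Two volumes.} Let $P(\eps):=\Psi(\{\sigma\ge0:\sum_j\sigma_j\le\eps\})$. The Jacobian of $\Psi$ is $\prod_j2\sigma_j$, so $\operatorname{vol}P(\eps)\le\eps^{2q}$. Put
\[
\eps_l:=2^{-l},\qquad h_l:=l^4\eps_l^{q+1},\qquad P'_l:=P(\eps_l/2)+[-h_l,h_l]e_1.
\]
On $\{\sigma_q=0\}$, the last $q-1$ components of $\Psi$ form a volume-preserving bijection of $\R^{q-1}$. Hence
\[
\operatorname{vol}P'_l\ge\frac{2h_l(\eps_l/2)^{q-1}}{(q-1)!}=\frac{2^{2-q}}{(q-1)!}\,l^4\eps_l^{2q}.
\]

\emph{The choice of $\mathcal Y$.} For large $l$ we have $P'_l\subset Q$. Choose $N_l:=\lceil l\operatorname{vol}(3Q)/\operatorname{vol}P'_l\rceil$ independent uniform points $Y$ in $3Q$. For each $p\in Q$, the probability that no $Y+p$ lies in $P'_l$ is at most $e^{-l}$. So there is a set $\mathcal Y_l\subset3Q$ of at most $N_l$ points such that $\mathcal Y_l+p$ meets $P'_l$, except for $p\in Q$ in a set of volume $O(e^{-l})$. On the other hand, $\mathcal Y_l+p$ meets $P(\eps_l)$ only for $p$ in a set of volume at most $N_l\eps_l^{2q}=O(l^{-3})$. Define the compact set
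\[
\mathcal Y:=(3Q\times\{0\})\cup\bigcup_{l\ge l_0}(\mathcal Y_l\times\{-\eps_l\}).
\]

If $l_0$ is large, then with probability at least $\frac12$, the set $\mathcal Y_l+p$ meets $P'_l$ and misses $P(\eps_l)$ for every $l\ge l_0$. On this event, every feasible choice with $z'=-\eps_l$ has positive cost, while $(Y,z')=(-p,0)$ has cost zero. The optimal cost is thus zero. Yet for every large $l$, a change of at most $h_l=l^4\eps_l^J$ in the initial value of $y_1$ puts a point of $\mathcal Y_l+p$ in $P(\eps_l/2)$. This lowers the optimal cost to at most $-\eps_l/2$, which proves the first assertion. The second follows by the argument of Step 5 above.
\end{proof}

\subsection{An Oscillator That Returns to Its Guard}

The word ``nonreturning'' cannot be removed from Theorem~\ref{thm:sard}(b), and the free horizon cannot be removed from Corollary~\ref{cor:free}.

\begin{prop}\label{prop:loop}
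There are a system satisfying Assumption~\ref{as}, a linear terminal cost, and a set of initial conditions of positive Lebesgue measure with the following property. For every static perturbation with $\kappa\le\frac1{10}$, at every point of this set, $\HS_\omega$ is not nominally inner well-posed and the optimal cost with horizon $(6\pi,2)$ is discontinuous.
\end{prop}

\begin{proof}
Let $\Gamma\subset\R$ be a compact set of positive measure with empty interior, and let $\delta(z):=\min\{1,\operatorname{dist}(z,\Gamma)\}$. The state is $(f,z,u)\in\R\times\R\times\mathbb C$, and
\[
\dot f=\max\{0,f-\tfrac32\},\qquad\dot z=0,\qquad\dot u=(\mathrm i-\delta(z))u,
\]
with the last right-hand side cut off outside $|u|\le4$. Let $g_1:=\operatorname{Re}u-2$, $G_A(x):=\{1\}\times\{z\}\times[-3,-1]$, and $G_B(x):=(2,z,0)$. The cost is the final value of $f$. It equals $\frac32+\frac12e^{6\pi-t_2}$, where $t_2$ is the second jump time. Consider initial conditions with $|f|<\frac14$.

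Suppose that $z\in\Gamma$, and let $\rho\in[1.9,2.1]$ be the least modulus of a point $u$ with $g^\omega_1(1,z,u)\ge0$. The circle $|u|=\rho$ lies in the flow set and touches the guard. A solution can follow this circle and jump at any passage through a touching point. In particular, $t_2\in[4\pi,6\pi]$ is possible.

Now suppose that $z\notin\Gamma$ and that the second jump occurs from $u$ at a time $t_2\ge2\pi$. Then $\operatorname{Re}u\ge1.9$ and $|u|\le3$. One revolution earlier, the solution was at $\lambda u$, with $\lambda=e^{2\pi\delta(z)}>1$. There,
\[
g_1^\omega(1,z,\lambda u)\ge g_1^\omega(1,z,u)+(\lambda-1)(\operatorname{Re}u-\kappa|u|)>0,
\]
which violates the flow constraint. So $t_2<2\pi$ whenever $z\notin\Gamma$. Since the complement of $\Gamma$ is dense, both conclusions hold at every point with $|f|<\frac14$ and $z\in\Gamma$.
\end{proof}

The same proof applies to drifting perturbations with all $b_j=0$. Random offsets without drift are therefore not enough for Corollary~\ref{cor:iwp} or Theorem~\ref{thm:rate}.

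\section{Conclusion}

For Lipschitz hybrid inclusions of the form~\eqref{eq:H}, almost every small offset and drift of the constraints yields inner well-posedness almost everywhere. It also yields a H\"older rate for the optimal cost under discretization, terminal constraints included. Time-invariant perturbations suffice for continuity in free-horizon problems with uniformly positive stage costs, but not in fixed-horizon problems.

Two questions remain open. The first is the best exponent in Theorem~\ref{thm:rate}, which for $J\ge2$ is only shown to lie between $1/(2^{J+1}-1)$ and $1/J$. The second is whether time-invariant perturbations of the flow and reset maps, in addition to the guards, make returning solutions robust as well.

\end{document}
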